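# A Coordinatewise Metropolis–Hastings Projection for Local Proposals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an exact Metropolis–Hastings rule that rejects clusters of coordinates in place of whole proposals. Suppose the target and proposal interact along a graph of bounded degree, steps are below a threshold independent of the dimension, and local likelihood ratios are bounded. Then the rule comes within a constant factor of the nearest reversible chain in a Hamming–Wasserstein metric. For the Langevin proposal with clipped drift and a smooth potential with bounded sparse Hessian, the same holds up to an additive error per coordinate that is exponentially small in the inverse step size. The corrected Langevin chain has a spectral gap of at least a dimension-free constant times the step size times the gap of the diffusion.

## 1. INTRODUCTION

Let $\mathbf X=\prod_{v\in V}\mathbf X_v$ be a product of $n$ finite sets. Let $\pi$ be a positive probability on $\mathbf X$ and $K$ a stochastic matrix with positive entries. Write

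$$\mu(x,y)=\pi(x)K(x,y),\qquad \bar\mu(x,y)=\mu(y,x).$$

The algorithm of Metropolis et al. (1953) and Hastings (1970) draws $y$ from $K(x,\cdot)$ and accepts it with probability $\min(1,\bar\mu/\mu)$. The result lies in the set $R(\pi)$ of $\pi$-reversible chains. Billera and Diaconis (2001) proved that it is a point of $R(\pi)$ nearest to $K$ in an $L^1$ metric. The distance is $\|\mu-\bar\mu\|_{TV}$, which is also the chance of a rejection.

For large $n$ this guarantee says little. Suppose $(\pi,K)$ consists of $n$ independent copies of a slightly irreversible pair. The chance of acceptance is then exponentially small in $n$, although a separate test for each coordinate would keep almost all of the proposal. The $L^1$ metric misses the difference, because it charges as much for one altered coordinate as for $n$. So we count altered coordinates and ask for the projection again. The difficulty is that separate tests need not preserve $\pi$ when coordinates interact.

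Here is a rule that does preserve it. For a pair $z=(x,y)$ and $F\subseteq V$, let $z^F$ be the pair obtained by exchanging $x_v$ and $y_v$ for all $v\in F$. Put $\bar z=z^V$ and $\chi_A(F)=(-1)^{|A\cap F|}$. The Fourier expansion in $F$ defines coefficients $J_A(z)$, $A\subseteq V$, with

$$\log\mu(z^F)=\sum_A J_A(z)\chi_A(F),\qquad J_A(z^F)=\chi_A(F)J_A(z). \tag{1.1}$$

From $x$, take the following three steps, where $J^+=\max(J,0)$.

1. Draw $y$ from $K(x,\cdot)$.
2. Mark each nonempty set $A$, independently, with probability $1-e^{-2J_A(z)^+}$.
3. Form clusters by joining sites that lie in a common marked set. Keep $x$ on each cluster containing a marked set of odd size. Move to $y$ on all other clusters.

Call the resulting chain $\widehat M(K)$.

The marks are those of Swendsen and Wang (1987) and Edwards and Sokal (1988); see Kandel and Domany (1991) for many-body versions. Exchanging two configurations on clusters appears in Redner, Machta and Chayes (1998) and Houdayer (2001). Here the two configurations are the current state and the proposal. Other projections onto $R(\pi)$, such as those of Diaconis and Miclo (2009) and Wolfer and Watanabe (2021), treat a state as indivisible.

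The cost of the global test is well understood for the Langevin proposal. The step size must shrink like $n^{-1/3}$ on smooth product targets (Roberts and Rosenthal, 1998), and roughly like $n^{-1/2}$ on some well-conditioned ones (Chewi et al., 2021). One can avoid this by changing the dynamics. Blocks may be updated in turn (Tong, Morzfeld and Marzouk, 2020; Sprungk, Weissmann and Zech, 2023), or a single-site chain may be simulated in parallel (Feng, Hayes and Yin, 2021). Closest to our rule are the local filters of Feng, Sun and Yin (2017) and Fischer and Ghaffari (2018). These test coordinates separately, but draw the proposed values without regard to the current state. So exact samplers with linear cost per sweep already exist. We know of none that corrects a prescribed state-dependent proposal with nearly the fewest possible changes.

In this paper we show that $\widehat M$ does so for local proposals with small steps on graphs of bounded degree. With bounded local likelihood ratios, it rejects at most a constant times the number of coordinates that *any* reversible chain must alter. For the clipped Langevin proposal and a bounded sparse Hessian, it gives an exact chain at a step size independent of $n$. Its spectral gap is at least a constant times the step size times that of the diffusion. No convexity is assumed.

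As an example, take $n=1$. Then $2J_V=\log(\mu/\bar\mu)$, and the rule is the Metropolis–Hastings algorithm. For $n=2$, each coordinate has its own test, and a third coin decides whether the two are tied. Tied coordinates move only if both tests pass.

Section 2 proves the projection theorem. Section 3 bounds the spectral gap. Section 4 treats Langevin and leapfrog proposals.

## 2. THE CLUSTER MAP

For two chains on $\mathbf X$, define

$$d(K,K')=\inf\ E\,\#\{v:y_v\ne y'_v\}.$$

The infimum is over joint laws with $x\sim\pi$ and, given $x$, $y\sim K(x,\cdot)$ and $y'\sim K'(x,\cdot)$. Let $r(K)$ be the expected number of coordinates rejected in step 3 when $x\sim\pi$. Clearly $d(K,\widehat M(K))\le r(K)$.

Let $V$ carry a graph of maximum degree $\Delta$, with balls $B(v,k)$. Put $D=\Delta^2+1$, so that $|B(v,2k)|\le D^k$. Unless stated otherwise, $c$, $C$ and implied constants are positive and depend only on $\Delta$.

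Call $(\pi,K)$ *local* if $\log\pi$ is a sum of functions of the restrictions $x_{B(w,1)}$ and

$$K(x,y)=\prod_vK_v(x_{B(v,1)},y_v).$$

Then $\log\mu$ is a sum of functions of the $z_{B(w,1)}$, and the term for $w$ contributes to $J_A$ only if $A\subseteq B(w,1)$. Two facts follow.

- If $v\in A$, then $J_A$ depends only on $z_{B(v,2)}$, and it vanishes unless $A\subseteq B(v,2)$.
- For any $A$, the coefficient $J_A$ depends on $z_v$ only if $A\subseteq B(v,2)$.

In particular, a step of $\widehat M(K)$ takes $O(n)$ operations and evaluations of local terms.

Call a site *linked* if it lies in a marked set with at least two elements. Say that $K$ has *small steps* if, for all $x$ and $v$,

$$P_x(v\text{ is linked})\le p_0:=(2D)^{-D^2}. \tag{2.1}$$

Finally, writing $\mu_B$ for the marginal law of $z_B$, let

$$\alpha_v=\|\mu_{B(v,4)}-\bar\mu_{B(v,4)}\|_{TV},$$

$$\beta_v(b)=\mu\{z:\ \mu(z^F)<e^{-b}\mu(z)\text{ for some }F\subseteq B(v,2)\}.$$

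Thus $\alpha_v$ is the Billera–Diaconis distance as seen through a window around $v$.

**THEOREM 1.** *The chain $\widehat M(K)$ always lies in $R(\pi)$, and it equals $K$ when $K\in R(\pi)$. If $(\pi,K)$ is local and has small steps, then for every $b\ge0$,*

$$\frac1{2D^2}\sum_v\alpha_v\ \le\ d(K,R(\pi))\ \le\ r(K)\ \le\ C\sum_v\bigl(e^b\alpha_v+\beta_v(b)\bigr). \tag{2.2}$$

*In particular, if every $\beta_v(b)$ vanishes, then $r(K)\le Ce^b\,d(K,R(\pi))$.*

REMARK 2.1. If $y_v=x_v$, then $J_A=0$ for every $A\ni v$. So (2.1) holds whenever each coordinate moves with probability at most $p_0$. This puts no restriction on the temperature of $\pi$. Our constants deteriorate rapidly with $\Delta$, and we have not tried to improve them.

REMARK 2.2. Exact minimization cannot be expected of this rule. For $n=1$, our $d$ is half the metric $d'$ of Billera and Diaconis (2001, Remark 2.2), which the Metropolis chain need not minimize.

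REMARK 2.3. Without (2.1), small odd coefficients do not force $K$ to be near $R(\pi)$. On a family of cubic expanders, take $\mathbf X_v=\{\pm1\}$, fix $0<\varepsilon\le1$, and let

$$\mu(x,y)\propto\exp\Bigl(-\theta\sum_v\sum_{u\in B(v,1)}x_uy_v+\varepsilon\sum_vx_v\Bigr).$$

This comes from a local pair whose only odd coefficients are $J_{\{v\}}=\varepsilon(x_v-y_v)/2$. In the variables $(x,-y)$ it is a ferromagnet on an expander with $2n$ vertices. Configurations with at least $n/10$ spins of each sign have total probability at most $4^ne^{2n-\kappa\theta n}$, where $\kappa>0$ depends on the expansion. For large $\theta$ this tends to zero, and the field selects the plus sign. So, with high probability, nine tenths of the $x_v$ are $+1$ and nine tenths of the $y_v$ are $-1$. A chain in $R(\pi)$ reproduces the law of $x$. Hence $d(K,R(\pi))\ge(0.8-o(1))n$, however small $\varepsilon$ is.

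PROOF OF THEOREM 1. *Reversibility.* Let $x\sim\pi$ and let $\mathcal A$ be the family of marked sets. Since $J-2J^+=-|J|$, the probability of $(z,\mathcal A)$ is

$$\exp\Bigl(J_\varnothing(z)-\sum_{A\ne\varnothing}|J_A(z)|\Bigr)\prod_{A\in\mathcal A}\bigl(e^{2J_A(z)^+}-1\bigr). \tag{2.3}$$

The set $F$ of accepted sites is a function of $\mathcal A$ alone. Each marked set is either disjoint from $F$, or contained in $F$ and of even size. So $\chi_A(F)=1$ for all $A\in\mathcal A$. By (1.1), the involution $(z,\mathcal A)\mapsto(z^F,\mathcal A)$ preserves (2.3). It interchanges the current state $x$ with the next state $x'$, which is the first component of $z^F$. Therefore $(x,x')$ and $(x',x)$ have the same law.

For odd $|A|$ we have $J_A(\bar z)=-J_A(z)$. If $\mu=\bar\mu$, these coefficients vanish and nothing is rejected.

*The lower bound.* Let $K'\in R(\pi)$, take any coupling $(x,y,y')$ as in the definition of $d$, and put $e_u=P(y_u\ne y'_u)$. The law of $(x,y')_B$ is symmetric and is within $\sum_{u\in B}e_u$ of $\mu_B$. Thus $\alpha_v\le2\sum_{u\in B(v,4)}e_u$. Summing over $v$ gives the first inequality in (2.2). The second follows from reversibility.

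*Rejections do not spread far.* Let $O_v$ be the event that $v$ lies in a marked set of odd size. Generate the marks from independent uniform variables $\omega_A$. Given $x$, both $O_v$ and the event that $v$ is linked are determined by $y_{B(v,2)}$ and the $\omega_A$ with $A\subseteq B(v,2)$. So, given $x$, such events are independent at sites whose mutual distances are at least 5.

If $u$ is rejected, there are distinct sites $v_0,\dots,v_k=u$, with $k\ge0$, such that $O_{v_0}$ occurs and consecutive sites share a marked set. Consecutive sites are within distance 2. There are therefore at most $D^k$ candidate sequences with a given first site, and at most $D^k$ with a given last site.

From a candidate sequence select greedily, starting with $v_0$, at least $(k+1)/D^2$ sites at mutual distances at least 5. The selected sites other than $v_0$ must all be linked. By (2.1), the sequence occurs with conditional probability at most

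$$P_x(O_{v_0})\,p_0^{(k+1)/D^2-1}=P_x(O_{v_0})\,(2D)^{D^2-k-1}.$$

Summing over sequences and averaging over $x$ gives

$$r(K)\le C\sum_vP(O_v),\qquad P(u\text{ is rejected})\le C\max_vP(O_v). \tag{2.4}$$

*Odd marks are controlled by $\alpha_v$.* Fix $v$, and write $N=B(v,2)$ and $B=B(v,4)$. For $F\subseteq N$, the ratio $\mu(z^F)/\mu(z)$ depends only on $z_B$. It therefore equals $\mu_B(z^F)/\mu_B(z)$.

Let $v\in A\subseteq N$. Average (1.1) against $\chi_A(F)$ over $F\subseteq N$. Only sets $A'$ with $A'\cap N=A$ survive. These contain $v$, so $J_{A'}=0$ unless $A'=A$. Hence

$$J_A(z)=2^{-|N|}\sum_{F\subseteq N}\chi_A(F)\log\mu_B(z^F).$$

Put $\tau=\log(\mu_B/\bar\mu_B)$. If $|A|$ is odd, then $2J_A(z)=J_A(z)-J_A(\bar z)$, and so $2|J_A(z)|\le\max_{F\subseteq N}|\tau(z^F)|$. Consequently,

$$P(O_v\mid z)\le2^D\sum_{F\subseteq N}\min\bigl(1,|\tau(z^F)|\bigr).$$

Outside an event of probability $\beta_v(b)$, we have $\mu_B(z)\le e^b\mu_B(z^F)$ for all these $F$. For positive numbers $s,t$, one has $s\min(1,|\log(s/t)|)\le2|s-t|$. Changing variables from $z$ to $z^F$ in each term gives

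$$P(O_v)\le\beta_v(b)+4^De^b\sum_{z_B}2\,|\mu_B(z)-\bar\mu_B(z)|=\beta_v(b)+4^{D+1}e^b\alpha_v.$$

With (2.4), this proves the last inequality in (2.2). □

## 3. RATES OF CONVERGENCE

Closeness to $K$ does not by itself give a spectral gap. We obtain one by showing that a step of $\widehat M(K)$ forgets part of the current state. Norms and inner products are those of $L^2(\pi)$.

Cut each $\mathbf X_v$ into *cells*. The partitions may be random, independently of one another and of $x$. Let $\Pi_v$ be conditional expectation given the cell of $x_v$ and all other coordinates. Put $Q_v=I-\mathbb E\,\Pi_v$, where the average is over the partition. Then $0\le Q_v\le I$. For a local pair, $Q_u$ and $Q_v$ commute when $u\notin B(v,2)$, because $x_u$ and $x_v$ are then conditionally independent given the rest.

The *data at $v$* are the proposals $y_{B(v,4)}$ together with the marks on subsets of $B(v,2)$. Their law given $x$ depends only on $x_{B(v,5)}$.

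**PROPOSITION 3.1.** *Let $(\pi,K)$ be local and let $p,\gamma\in(0,1]$. Assume the following.*

*(i) For all $g$ of mean zero, $\sum_v\langle g,Q_vg\rangle\ge\gamma\|g\|^2$.*

*(ii) For each $v$, $x$ and partition, the law of the data at $v$ is at least $p\rho$, where $\rho$ is a probability under which no set is marked. The law $\rho$ depends only on the cell of $x_v$ and on $x_{B(v,5)\setminus\{v\}}$.*

*Then $\|\widehat M(K)g\|^2\le(1-cp\gamma)\|g\|^2$ for all $g$ of mean zero.*

The middle part of the proof adapts the detectability lemma of Aharonov et al. (2009), in the form given by Anshu, Arad and Vidick (2016).

PROOF. Split $V$ into $k\le D^4$ classes, with sites in the same class at distance at least 9. Fix a class $\mathcal I$.

Given $x$, the data at the sites of $\mathcal I$ are independent, and the law of the data at $v$ involves no other coordinate in $\mathcal I$. Generate the data at $v$ from the mixture $p\rho+(1-p)\rho'$ provided by (ii). Let $S$ be the set of sites at which $\rho$ is used. Then $S$ contains each site of $\mathcal I$ independently with probability $p$, independently of $x$ and the partitions.

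Given these data, the law of the remaining proposals and marks does not involve $x_{\mathcal I}$. A site of $S$ lies in no marked set, so its proposal is accepted. Thus, given $S$ and the partitions, the law of the next state $x'$ depends on $x_S$ only through its cells.

By reversibility, $\widehat M(K)g(x')=E[g(x)\mid x']$. Condition further on $S$, the partitions, $x_{V\setminus S}$ and the cells of $x_S$. Jensen's inequality gives

$$\|\widehat M(K)g\|^2\le\mathbb E\Bigl\|\prod_{v\in S}\Pi_vg\Bigr\|^2=\langle g,T_{\mathcal I}g\rangle,\qquad T_{\mathcal I}=\prod_{v\in\mathcal I}(I-pQ_v). \tag{3.1}$$

It remains to find a class for which the right side is small.

Put $R_v=pQ_v$, and number the sites $1,\dots,n$ class by class. Let $\psi_0=g$, $\psi_j=(I-R_j)\psi_{j-1}$ and $a_j=\|R_j^{1/2}\psi_{j-1}\|$. Then

$$a_j^2\le\|\psi_{j-1}\|^2-\|\psi_j\|^2,\qquad\|R_v^{1/2}\psi_v\|\le a_v.$$

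For $j>v$, the $j$th factor cannot increase $\|R_v^{1/2}\psi\|$ if it commutes with $R_v$. Otherwise it increases this norm by at most $\|R_j\psi_{j-1}\|\le a_j$. Hence $\|R_v^{1/2}\psi_n\|\le\sum_{j\in B(v,2)}a_j$. Since $\psi_n$ has mean zero, (i) gives

$$p\gamma\|\psi_n\|^2\le D^2\sum_ja_j^2\le D^2\bigl(\|g\|^2-\|\psi_n\|^2\bigr).$$

Therefore

$$\|g\|^2-\|\psi_n\|^2\ge\frac{p\gamma}{D^2+1}\|g\|^2. \tag{3.2}$$

Write $T_1,\dots,T_k$ for the operators of the classes. Put $g_0=g$, $g_i=T_ig_{i-1}$ and $\eta^2=\max_i\langle g,(I-T_i)g\rangle$. Since $0\le T_i\le I$, induction gives $\|g_i-g\|\le i\eta$. It follows that

$$\|g_{i-1}\|^2-\|g_i\|^2\le2\|(I-T_i)^{1/2}g_{i-1}\|^2\le2k^2\eta^2.$$

As $g_k=\psi_n$, the left side of (3.2) is at most $2k^3\eta^2$. So $\eta^2\ge cp\gamma\|g\|^2$, and (3.1) for a maximizing class completes the proof. □

**THEOREM 2.** *Let $(\pi,K)$ be local, and let $a\ge1$ and $0<h\le p_0/a$. Suppose that $|\mathbf X_v|\le a$, that changing one coordinate changes $\pi$ by a factor of at most $a$, and that*

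$$h/a\le K_v(x,t)\le h\qquad\text{for all }t\ne x_v.$$

*Let $\gamma\in(0,1]$ be a lower bound for the spectral gap of heat-bath dynamics with each site updated at rate one. Then, for $g$ of mean zero,*

$$r(K)\le C\,d(K,R(\pi)),\qquad\|\widehat M(K)g\|^2\le(1-ch\gamma)\|g\|^2,$$

*where $c$ and $C$ depend only on $a$ and $\Delta$.*

PROOF. Remark 2.1 gives small steps, and all holding probabilities are at least $1/2$. An exchange at $v$ changes each of $\pi$ and $K_v$ by a factor of at most $a$. It changes each neighboring $K_u$ by a factor of at most $2a$. So $\log\mu$ changes by at most $b_0=(\Delta+2)\log(2a)$. Theorem 1 with $b=Db_0$ gives the first claim.

For the second, let each $\mathbf X_v$ be a single cell, so that (i) holds. Fix $t_v\in\mathbf X_v$. Let $\rho$ be concentrated on the data with $y_v=t_v$, with $y_u=x_u$ elsewhere in $B(v,4)$, and with no marks. These proposals have probability at least $ch$. For them, the only nonempty subset of $B(v,2)$ that can have a nonzero coefficient is $\{v\}$, and $2|J_{\{v\}}|\le b_0$. So (ii) holds with $p=ch$. □

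## 4. MORE GENERAL SPACES

Exchanges preserve product measures. Hence Theorem 1 and Proposition 3.1, with their proofs, hold on $\mathbb R^V$ for positive densities, with integrals in place of sums.

Let $\pi\propto e^{-U}$ be a probability density on $\mathbb R^V$. Assume that $U$ is smooth and that

$$\|\nabla^2U\|\le L,\qquad\partial_u\partial_vU=0\ \text{ for distinct nonadjacent }u,v. \tag{4.1}$$

Let $\lambda\ge0$ be the spectral gap of the Langevin diffusion. That is, $\lambda$ is the largest constant with $\lambda\operatorname{Var}_\pi g\le E_\pi|\nabla g|^2$ for all smooth $g$.

Following the truncation idea of Roberts and Tweedie (1996), let $f_v$ be $\partial_vU$ clipped to $[-h^{-1/2},h^{-1/2}]$. Let $K$ be the proposal

$$y=x-hf(x)+\sqrt{2h}\,\xi,\qquad\xi\sim N(0,I).$$

By (4.1), $U$ is a sum of functions on cliques, so $(\pi,K)$ is local.

**THEOREM 3.** *There are constants $c,C>0$, depending only on $\Delta$, such that the following hold under (4.1) whenever $hL\le c$.*

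*(a) The chain $\widehat M(K)$ is $\pi$-reversible. In stationarity, each coordinate is rejected with probability at most $ChL$. If all third partial derivatives of $U$ are bounded by $L_3$, this probability is at most $C(L^{3/2}+L_3)h^{3/2}$.*

*(b) $r(K)\le C\,d(K,R(\pi))+Cn\,e^{-1/(2hL)}$.*

*(c) $\|\widehat M(K)g\|^2\le(1-ch\lambda)\|g\|^2$ for all $g\in L^2(\pi)$ of mean zero.*

REMARK 4.1. Take $h=c/L$ and suppose $\lambda>0$. By (c), the chi-square distance to $\pi$ falls by a constant factor every $O(L/\lambda)$ steps, in every dimension. The order $h^{3/2}$ in (a) cannot be improved. For the standard normal target, away from clipping, the one-coordinate ratio is $\log(\mu/\bar\mu)=h(y_v^2-x_v^2)/4$. Thus $\alpha_v\ge ch^{3/2}$, and the lower bound in (2.2) applies to every reversible chain.

REMARK 4.2. The rule also makes leapfrog integration exact. Put $\epsilon=\sqrt{2h}$ and regard $\xi$ as a momentum. Let $(x',y')=z^F$, where $F$ is the accepted set, and define $\xi'$ by

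$$y'=x'-\epsilon\xi'-\tfrac12\epsilon^2f(x').$$

Since $z^F$ has law $\mu$, the step $(x,\xi)\mapsto(x',\xi')$ preserves $\pi\otimes N(0,I)$. If no site of $B(v,1)$ is rejected, then

$$x'_v=y_v,\qquad\xi'_v=\xi_v-\tfrac12\epsilon\bigl(f_v(x)+f_v(y)\bigr).$$

This is the leapfrog step for the clipped force. Trajectories of any length can therefore be run without a global test. With bounded third derivatives, a given coordinate departs from the leapfrog update with probability at most $C(L^{3/2}+L_3)\epsilon^3$ per step in stationarity.

PROOF OF THEOREM 3. Rescaling $x$, we may assume $L=1$ and $h\le1$. Let $e_v$ be the $v$th unit vector. Integrating the bound $U(x-se_v)\le U(x)-s\,\partial_vU(x)+s^2/2$ gives $E_\pi e^{s\partial_vU}\le e^{s^2/2}$. Hence

$$E_\pi(\partial_vU)^2\le1,\qquad E_\pi(\partial_vU)^4\le C,\qquad\pi\{|\partial_vU|>h^{-1/2}\}\le2e^{-1/(2h)}. \tag{4.2}$$

*The coefficients.* Put

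$$\delta=y-x,\qquad q_v=\partial_vU-f_v,\qquad t_v=\sqrt h+\max_{u\in B(v,2)}|\delta_u|.$$

The functions $f_v$ and $q_v$ depend only on $x_{B(v,1)}$ and are 1-Lipschitz in each coordinate. Because of the clipping, $E_xt_v^j\le Ch^{j/2}$ for $1\le j\le4$, uniformly in $x$.

Up to terms unchanged by exchanges, $-\log\mu$ equals $U(x)+\frac12\delta\cdot f(x)+\frac h4|f(x)|^2$. Let $\Gamma_v(z)=\log\mu(z)-\log\mu(z^{\{v\}})$ and $\tilde x=x+\delta_ve_v$. Then

$$\begin{aligned}\Gamma_v(z)={}&U(\tilde x)-U(x)-\tfrac12\delta_v\bigl(f_v(\tilde x)+f_v(x)\bigr)\\&+\tfrac12\sum_{u\sim v}\delta_u\bigl(f_u(\tilde x)-f_u(x)\bigr)+\tfrac h4\sum_{u\in B(v,1)}\bigl(f_u(\tilde x)^2-f_u(x)^2\bigr).\end{aligned} \tag{4.3}$$

The first line is $\delta_vq_v(x)+O(t_v^2)$. The second is $O(t_v^2)$, since $h|f_u|\le\sqrt h$. An exchange leaves $t_v$ fixed and changes $q_v(x)$ by $O(t_v)$. So for every $F$,

$$\Gamma_v(z^F)=\chi_{\{v\}}(F)\,\delta_vq_v(x)+O(t_v^2). \tag{4.4}$$

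By (1.1), $\Gamma_v(z^F)=2\sum_{A\ni v}J_A(z)\chi_A(F)$. Taking Fourier coefficients in (4.4) gives

$$2J_{\{v\}}=\delta_vq_v(x)+O(t_v^2),\qquad J_A=O(t_v^2)\quad(v\in A,\ |A|\ge2). \tag{4.5}$$

Thus $P_x(v\text{ is linked})\le Ch$, and $K$ has small steps once $h\le c$.

*Proof of (a).* Reversibility is part of Theorem 1. By (4.2) and (4.5), $P(O_v)\le Ch$, and (2.4) gives the first bound.

For the second, let $m_v=\max_{u\in B(v,1)}|\partial_uU(x)|$. By Markov's inequality, $m_v+(\Delta+1)t_v\le h^{-1/2}$ except with probability $O(h^2)$. When this holds, no clipping occurs in (4.3) at any $z^F$. The first line of (4.3) is then the error of the trapezoid rule, and Taylor's theorem gives

$$\Gamma_v(z^F)=\tfrac12\sum_{u\sim v}\partial_u\partial_vU(x)\,\delta_u\delta_v\,\chi_{\{u,v\}}(F)+O\bigl(L_3t_v^3+ht_v(m_v+t_v)\bigr).$$

The displayed sum has no odd Fourier coefficients, and the remainder has mean $O((1+L_3)h^{3/2})$. So $P(O_v)\le C(1+L_3)h^{3/2}$. Apply (2.4) again.

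*Proof of (b).* Suppose $|\partial_uU(x)|$ and $|\xi_u|$ are at most $h^{-1/2}$ throughout $B(v,4)$. Then $q_u(x)=0$ and $t_u\le4$ on $B(v,2)$. By (4.4), any set of exchanges within $B(v,2)$ changes $\log\mu$ by at most a constant $b=b(\Delta)$. By (4.2), $\beta_v(b)\le Ce^{-1/(2h)}$. Now use (2.2).

*Proof of (c).* We may assume $\lambda>0$. The Cramér–Rao inequality and (4.2) give $\operatorname{Var}_\pi x_v\ge1$, so $\lambda\le1$. Put $s=\sqrt h$. As cells, take the intervals of a grid of mesh $s$ with a uniformly random offset. We check the two hypotheses of Proposition 3.1.

For (ii), let $\hat x$ be $x$ with $x_v$ moved to the midpoint of its cell. Let $\sigma_u=\pm1$ be the sign of $\partial_uU(\hat x)$, taken to be $+1$ at zero. Under $\rho$, leave all sets unmarked, and let the $y_u$, $u\in B(v,4)$, be independent and uniform on the downhill intervals $\hat x_u-\sigma_u[s,2s]$.

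The true density of $y_u$ on its interval is at least $c/s$. For such proposals and $u\in B(v,2)$, we have $t_u\le4s$ and $\delta_uq_u(\hat x)\le0$. Hence $\delta_uq_u(x)\le Ch$. By (4.5), $J_A\le Ch$ for every nonempty $A\subseteq B(v,2)$, so all these sets are unmarked with probability at least $c$. This proves (ii) with $p=c$.

For (i), we use the duality method of Helffer and Sjöstrand (1994). A related bound for the Gibbs sampler under log-concavity is due to Ascolani, Lavenant and Zanella (2024).

Fix $g$ of mean zero and a site $v$. Let $G_a$ be the conditional mean of $g$ given the other coordinates and the event $x_v\in[a,a+s)$. Then

$$\langle g,Q_vg\rangle=E_\pi\,\frac1s\int_{x_v-s}^{x_v}\bigl(g(x)-G_a\bigr)^2da.$$

Fix a smooth probability density $w$ supported in $(0,1)$, and put

$$\tilde g(x)=\frac1s\int w\Bigl(\frac{x_v-a}{s}\Bigr)G_a\,da.$$

Since $\int w=1$ and $\int w'=0$, both $|g-\tilde g|$ and $s|\partial_v\tilde g|$ are at most a constant times $s^{-1}\int_{x_v-s}^{x_v}|g-G_a|\,da$. Therefore

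$$\|g-\tilde g\|^2+h\|\partial_v\tilde g\|^2\le C\langle g,Q_vg\rangle.$$

Write $\mathcal L_v=\partial_v^2-(\partial_vU)\partial_v$ and $\mathcal L=\sum_v\mathcal L_v$. For $\phi\in C_c^\infty$, integration by parts gives

$$\langle g,\mathcal L_v\phi\rangle=\langle g-\tilde g,\mathcal L_v\phi\rangle-\langle\partial_v\tilde g,\partial_v\phi\rangle.$$

Summing over $v$ and applying the Cauchy–Schwarz inequality,

$$\langle g,\mathcal L\phi\rangle^2\le C\Bigl(\sum_v\langle g,Q_vg\rangle\Bigr)\Bigl(\sum_v\|\mathcal L_v\phi\|^2+h^{-1}\|\nabla\phi\|^2\Bigr). \tag{4.6}$$

Bochner's identities are

$$\|\mathcal L_v\phi\|^2=E_\pi\bigl[(\partial_v^2\phi)^2+\partial_v^2U\,(\partial_v\phi)^2\bigr],$$

$$\|\mathcal L\phi\|^2=E_\pi\Bigl[\sum_{u,v}(\partial_u\partial_v\phi)^2+\nabla\phi\cdot\nabla^2U\,\nabla\phi\Bigr].$$

Together with (4.1), they give $\sum_v\|\mathcal L_v\phi\|^2\le\|\mathcal L\phi\|^2+2\|\nabla\phi\|^2$. The Poincaré inequality gives $\|\nabla\phi\|^2\le\|\mathcal L\phi\|^2/\lambda$. So the last factor in (4.6) is at most $4\|\mathcal L\phi\|^2/(h\lambda)$.

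For smooth $U$, the operator $\mathcal L$ is essentially self-adjoint on $C_c^\infty$ (Bakry, Gentil and Ledoux, 2014, Section 3.2), and its kernel consists of the constants. The functions $\mathcal L\phi$ are therefore dense among functions of mean zero. Letting $\mathcal L\phi\to g$ in (4.6) gives

$$\sum_v\langle g,Q_vg\rangle\ge ch\lambda\|g\|^2.$$

This is (i) with $\gamma=ch\lambda$, and Proposition 3.1 proves (c). □
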